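# Sharp Thresholds for the Retrieved Set Size in Retrieval-based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrieval-based classifier fetches the $k$ examples closest to its input from a corpus of size $n$ and passes them to a learned reader. Existing theory bounds the generalization gap of such readers, but does not say how large $k$ must be for the retrieved set to contain the answer. We settle this for every binary Gaussian multi-index task in dimension $d$, every corpus size $n=e^{o(d)}$, and readers that see labels and distances. Each task has two integers $L$ and $r$, and the Bayes risk is attainable if and only if $k\gg d^L\log^{2r-L}(en/k)$. Below this threshold the optimal risk descends a finite staircase, whose heights and positions we identify. For generic tasks with $m\ge2$ relevant directions the threshold is $d^{m+1}\log^{m-1}(en/k)$, and a kernel classifier trained end-to-end attains it. In particular, enlarging the corpus while keeping $k$ fixed can destroy consistency.

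## 1 Introduction

A predictor can store what it knows about a task in its weights, or it can look it up. Retrieval-based models do some of each. A retriever fetches labeled examples close to the input, and a learned component, the reader, turns them into a prediction. Every retrieved example has to be processed at inference time, so their number $k$ is often a scarcer resource than the corpus size $n$.

Basu, Rawat and Zaheer (2022) gave a statistical treatment of two such models. The first, local empirical risk minimization (ERM), fits a simple model to the retrieved set. Their bound for it is useful when the retrieval radius is small. The second learns one scorer $f(x,\mathcal R^x)$ of the input and its retrieved set. For a kernel version of this model, their bound on the generalization gap vanishes once the retrieved set grows faster than $\log n$.

A small gap does not show that the retrieved set is informative. In high dimension there is reason for doubt, since the nearest neighbors are almost as far away as random examples. This leads us to ask: *How many examples must be retrieved before some reader can predict optimally, and does a larger corpus reduce that number?*

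We answer this for Gaussian inputs whose label depends on a few hidden directions, with no smoothness or margin assumption. The mean label of a neighbor, viewed as a function of its distance, encodes a sequence of polynomials of the hidden coordinates of the input. These polynomials become readable one at a time as $k$ grows. A larger corpus brings closer neighbors, which strengthens each signal. It also packs the retrieved distances into a narrower range, which makes the signals harder to separate. The rank of a Jacobian matrix decides which effect wins.

In summary, we contribute: 1) the limiting optimal risk between consecutive thresholds, and a necessary and sufficient condition for Bayes consistency, for every link function (Sec. 3.1); 2) closed forms for generic tasks, parities and single-index tasks (Sec. 3.2); and 3) an end-to-end kernel classifier that meets the generic threshold without knowing the link or the hidden directions (Sec. 4).

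## 2 Problem setup

We describe the data, the readers, and the quantities in which our results are stated.

### 2.1 Classification with few relevant directions

Let $X\sim N(0,I_d)$ and $Z=W^\top X$, where $W\in\mathbb R^{d\times m}$ has orthonormal columns. The label $Y\in\{\pm1\}$ satisfies $\mathbb E[Y\mid X]=\eta(Z)$. The number $m$ and the *link* $\eta:\mathbb R^m\to[-1,1]$ are fixed. We assume only that $\eta$ is measurable and takes each sign on a set of positive measure. Write $\gamma$ for the law of $Z$, and $R^*=(1-\mathbb E|\eta(Z)|)/2$ for the Bayes risk.

The corpus $\mathcal S$ consists of $n$ independent copies of $(X,Y)$. Limits are taken along any sequence with $d\to\infty$, $1\le k<n$ and $\log n=o(d)$. We set
$$\Lambda=\log(en/k),\qquad \rho=\sqrt{\Lambda/d}\to0 .$$

### 2.2 Retrieval-based classification model

The retrieved set $\mathcal R^x$ consists of the $k$ examples of $\mathcal S$ nearest to $x$ in Euclidean distance. A *reader* is a possibly randomized map
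$$f\Big(\|x\|,\ \big\{(\|x-x'\|,y'):(x',y')\in\mathcal R^x\big\}\Big)\in\{\pm1\}.$$
Let $R^{\rm ex}$ be the infimum of $\mathbb P(f\ne Y)$ over all readers, with the probability taken over $\mathcal S$ and an independent test example. A reader may depend on the data distribution, and it may be trained on any amount of separate data.

Hiding the coordinates isolates the value of retrieval, because an optimal reader that saw $x$ would need no retrieved set. The family contains all distance-weighted neighbor votes, and all networks applied to neighbor labels and distances.

### 2.3 Distance moments

For $G\sim\gamma$ and $\tau>-1$, consider the distance-weighted mean label and its Taylor series at zero:
$$F_z(\tau)=\frac{\mathbb E\big[\eta(G)e^{-\tau\|z-G\|^2/2}\big]}{\mathbb E\big[e^{-\tau\|z-G\|^2/2}\big]}=\sum_{j\ge0}M_j(z)\,\tau^j. \tag{1}$$
Each $M_j$ is a polynomial (cf. (8)), and $M_0=\mathbb EY$. Put $M_{\le\ell}=(M_1,\dots,M_\ell)$.

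Let $R_\ell$ be the least risk of a classifier that sees only $M_{\le\ell}(Z)$. Let $r_\ell$ be the maximal rank of the Jacobian of $M_{\le\ell}$, with $r_0=0$. The *thresholds* of the task are
$$k_\ell=(d/\Lambda)^\ell\,\Lambda^{2r_{\ell-1}},\qquad \ell\ge1. \tag{2}$$
They are well separated, since $k_{\ell+1}/k_\ell\ge d/\Lambda\to\infty$.

## 3 Optimal risk of retrieval-based classification

We begin with the information carried by one example. Fix $x$, and let $z=W^\top x$ and $s=\|x\|^2$. We take $s\in[d/2,2d]$, which fails with probability $O(1/d)$. Constants never depend on $d,n,k$ or $s$.

Define the *similarity* $T\in(-1,\infty)$ of an example $(X',Y')$ by
$$\|x-X'\|^2=\frac d{1+T}+\frac s{(1+T)^2}. \tag{3}$$
It decreases with distance, and a reader can compute it. Let $\lambda_z(\tau)=\mathbb E[Y'\mid T=\tau]$. This curve depends on $x$ only through $(z,s)$, and we suppress $s$.

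**Lemma 3.1.** *Fix $\ell\ge0$ and write $\langle\tau\rangle=|\tau|+d^{-1/2}$. There are smooth functions $\beta_j$, depending only on $d$ and $s$, such that for large $d$ and $|\tau|\le1/4$,*
$$\lambda_z(\tau)=M_0+\sum_{j=1}^\ell M_j(z)\beta_j(\tau)+E_z(\tau), \tag{4}$$
*where, for $0\le i\le\ell+1$,*
$$|\partial_\tau^i(\beta_j-\tau^j)|\le C_\ell\, d^{-1/2}\langle\tau\rangle^{j-1-i},\qquad |\partial^i_\tau E_z|+\|\nabla_z\partial_\tau^iE_z\|\le Ce^{C\|z\|^2}\langle\tau\rangle^{\ell+1-i}.$$

All proofs for this section are in Appendix B.

### 3.1 Matching upper and lower bounds

**Theorem 3.2.** *For every link and every $\ell\ge1$, the following hold.*

*(a) If $k/k_\ell\to\infty$, then $\limsup R^{\rm ex}\le R_\ell$.*

*(b) If $k/k_\ell\to0$, then $\liminf R^{\rm ex}\ge R_{\ell-1}$.*

*(c) If $k=O(k_\ell)$ and $R_{\ell-1}>R^*$, then $\liminf R^{\rm ex}>R^*$.*

*In particular, $R^{\rm ex}\to R_\ell$ whenever $k_\ell\ll k\ll k_{\ell+1}$.*

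**Corollary 3.3.** *The index $L=\min\{\ell:R_\ell=R^*\}$ is finite and positive. With $r=r_{L-1}$,*
$$R^{\rm ex}\to R^*\quad\Longleftrightarrow\quad \frac{k}{d^L\,\Lambda^{2r-L}}\to\infty .$$

Informally, the retrieved similarities fill a window at height $\rho$ with relative width $1/\Lambda$. Level $\ell$ contributes about $\rho^\ell$ to the curve (4). The lower levels have $r_{\ell-1}$ free parameters, which can cancel that many Taylor terms across the window. What remains has size $\rho^\ell\Lambda^{-r_{\ell-1}}$, and it must exceed the label noise $k^{-1/2}$.

### 3.2 Thresholds for specific tasks

We now evaluate $L$ and $r$ for three families. For $m=1$, the *information exponent* $\alpha$ is the order of the first nonzero Hermite coefficient of $\eta$ after the constant one.

**Proposition 3.4.**

*(a) **Generic tasks.** For $m\ge2$, the links with $L=m+1$ and $r=m$ contain a set that is open and dense among all links in the $L^2(\gamma)$ topology. Their threshold is $d^{m+1}\Lambda^{m-1}$.*

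*(b) **Parities.** If $\eta(z)=\operatorname{sign}(z_1\cdots z_m)$, then $L=m$ and $r=0$. The threshold is $(d/\Lambda)^m$.*

*(c) **Single-index tasks.** If $m=1$, and either $\alpha$ is odd or $\eta$ is even, then $L=\lfloor\alpha/2\rfloor+1$ and $r=0$. The threshold is $(d/\Lambda)^{\lfloor\alpha/2\rfloor+1}$.*

**Implications of the thresholds.** A larger corpus lowers the required $k$ if $2r<L$, leaves its order unchanged if $2r=L$, and raises it if $2r>L$. The last case is the generic one for $m\ge2$.

For example, take a generic task with $m=2$ and retrieve $k=\lceil d^{3.2}\rceil$ examples. With $n=d^4$, the Bayes risk is attainable. With $n=\lceil e^{\sqrt d}\rceil$, the optimal risk tends to $R_2>R^*$. Here one does strictly better by discarding most of the corpus at random before retrieving.

The reader also does something that voting cannot. The majority vote is local ERM over constant classifiers. Every retrieved label has conditional mean $M_0+o_P(1)$, so if $M_0\ne0$ and $k\to\infty$, the vote is asymptotically constant.

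## 4 Learning the reader in extended feature space

The reader behind Thm. 3.2(a) knows the link. We next learn a reader by ERM over the extended feature space, following Basu et al. (2022, Eq. (10)).

Fix $\ell\ge1$. Appendix C defines a feature vector $\widehat M(x)\in\mathbb R^\ell$, which is an affine function of an empirical mean embedding of the retrieved pairs $(T,y')$. Its coefficients depend only on $d,n,k,\ell$, on $\|x\|$, and on the mean training label. A training input retrieves from the other $n-1$ examples.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-\|v-v'\|^2/2}$ on $\mathbb R^\ell$. Set $\kappa=\rho+(d^\ell\Lambda^{\ell-2}/k)^{1/2}$ and $B=\log(1/\kappa)$, and let
$$\hat g\in\operatorname*{arg\,min}_{\|g\|_{\mathcal H}\le B}\ \frac1n\sum_{\nu=1}^n\big(g(\widehat M(x_\nu))-y_\nu\big)^2. \tag{5}$$

**Theorem 4.1.** *If $k/(d^\ell\Lambda^{\ell-2})\to\infty$, then for every link,*
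$$\mathbb E\Big(\hat g(\widehat M(X))-\mathbb E[Y\mid M_{\le\ell}(Z)]\Big)^2\to0 .$$
*If also $\ell\ge L$, the risk of $\operatorname{sign}\hat g(\widehat M(X))$ tends to $R^*$. Both statements hold whether training uses $\mathcal S$ itself or an independent copy.*

For $\ell=L$, this meets the necessary condition of Cor. 3.3 on generic tasks. It meets it on every task when $k\asymp n$, and up to a power of $\log d$ when $n$ is polynomial in $d$.

## 5 Related work and discussion

**Retrieval-based models.** The closest work is Basu et al. (2022), which introduced the extended feature space formulation. Basu et al. (2024) bound the excess risk of a jointly trained retriever and predictor with an external data store. Both papers give upper bounds. We know of no earlier necessary and sufficient condition on the retrieved set size that ranges over all readers of labels and distances.

**Nearest neighbors in high dimension.** Beyer et al. (1999) and Vandaele et al. (2022) study when neighbor relations survive in high dimension. Learning from distances is an established idea. Dutta and Ghosh (2016) classify from the average distance to each class, which resembles our first moment. Ghosh et al. (2024) study related features in the regime of high dimension and low sample size. Okuno and Shimodaira (2020) extrapolate neighbor votes to radius zero in fixed dimension, and Zheng et al. (2021) train a small network on neighbor distances and label counts.

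**Moment methods at high noise.** In orbit recovery with noise variance $\sigma^2$, the sample complexity is $\sigma^{2L}$, where $L$ is the first order at which moments identify the signal (Abbe et al., 2018; Bandeira et al., 2023). From this literature we borrow moment matching, finite generation and the Jacobian criterion. Our case $k\asymp n$ is analogous, with $\sigma^2\asymp d$. For $k\ll n$, matching moments gives only the lower bound $(d/\Lambda)^L$. The factor $\Lambda^{2r}$ requires the perturbed matching of Appendix B.4.

**Single-index models.** For $\alpha\ge3$, online SGD needs about $d^{\alpha-1}$ samples (Ben Arous et al., 2021). Damian et al. (2024) attain $d^{\alpha/2}$ with partial traces, and Joshi et al. (2025) explain the role of the input norm in that method. We do not improve on these optimal algorithms. Prop. 3.4(c) and Thm. 4.1 show that plain Euclidean retrieval comes within $1/2$ of their exponent for odd $\alpha$, because partial traces appear by themselves in the distance moments (cf. (18)).

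**Conclusion and future direction.** The number of examples that must be retrieved is governed by the order $L$ and the rank $r$. Our lower bounds concern Gaussian inputs, and readers of labels and distances that are chosen independently of the corpus. Learned retrieval metrics are a natural next step. We also leave open whether a reader that does not know the link can attain the threshold when $r<L-1$ and $k\ll n$.

## A Preliminaries

For fixed $\ell$, write $M=M_{\le\ell}$, $J=\{1\le j\le\ell:r_j>r_{j-1}\}$ and $M_J=(M_a)_{a\in J}$. Thus $|J|=r_\ell$.

**Lemma A.1.** *Almost every $z$ is regular in the following sense. The Jacobian of $M_J$ at $z$ has rank $r_\ell$. There are open intervals $O_j\ni M_j(z)$ and, for $j\notin J$, functions $\phi_j$ on $\prod_{a\in J,a<j}O_a$ with bounded first and second derivatives, such that*
$$M_j(z')=\phi_j\big((M_a(z'))_{a\in J,\,a<j}\big)\quad\text{whenever }M_{\le j}(z')\in O_1\times\dots\times O_j. \tag{6}$$

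The point $z'$ need not be near $z$. We call $\prod_jO_j$ a *box*. We regard each $\phi_j$ as a function of all coordinates in $J$, and for $a\in J$ we let $\phi_a$ be the $a$-th coordinate.

*Proof.* By the Jacobian criterion, the maximal Jacobian rank of a family of real polynomials equals its transcendence degree. Hence $M_J$ is algebraically independent, and has full rank almost everywhere.

For $j\notin J$, some nonzero polynomial $\Psi_j$ satisfies $\Psi_j((M_a)_{a\in J,a<j},M_j)\equiv0$. Choose it of least degree in its last variable. This degree is positive, by independence. By minimality, the derivative of $\Psi_j$ in that variable, evaluated along $M$, is a nonzero polynomial in $z$. Wherever all these polynomials are nonzero, the implicit function theorem for $\Psi_j=0$ gives (6). ∎

The next fact is known (see Alexandrova et al., 1999). We include its short proof.

**Lemma A.2.** *Let $N_d\to N$ locally in $C^1$, as maps from an open set $U\subseteq\mathbb R^m$ to $\mathbb R^r$. Suppose $N$ has rank $r$ almost everywhere. Then $(N_d)_\#\mu\to N_\#\mu$ in total variation for every finite absolutely continuous measure $\mu$ on $U$.*

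*Proof.* Pushforward contracts total variation. By approximation and a partition of unity, we may assume that $\mu$ has a continuous density supported in a small ball around a point of full rank. Append $m-r$ coordinates to $N$, so that on this ball its derivative stays close to one invertible matrix. The completed map is then a diffeomorphism, and so is the same completion of $N_d$ for large $d$. By the change of variables formula, the pushforward densities converge pointwise on the image of the ball. Apply Scheffé's lemma and drop the appended coordinates. ∎

**Overlap.** Let $d\mu_\pm=\max(\pm\eta,0)\,d\gamma$. For a map $N$, let $\operatorname{ov}(N)$ be the mass of $N_\#\mu_+\wedge N_\#\mu_-$. The classifier that predicts $+1$ when $N\in K$ has excess risk $N_\#\mu_+(K^c)+N_\#\mu_-(K)$. Minimizing over $K$ gives
$$R_\ell-R^*=\operatorname{ov}(M_{\le\ell}). \tag{7}$$
Disintegration along $N$ gives a measure on pairs $(z,z')$ with mass $\operatorname{ov}(N)$, whose marginals are at most $\mu_+$ and $\mu_-$, and which is carried by $\{N(z)=N(z')\}$. We call it an *$N$-matching*. The same construction applies to restrictions of $\mu_\pm$.

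## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

We use saddlepoint inversion (Daniels, 1954). Let $D=\|x-X'\|^2$. For $\operatorname{Re}\zeta>-1$,
$$\mathbb Ee^{-\zeta D/2}=e^{\Gamma(\zeta)},\qquad \mathbb E[Y'e^{-\zeta D/2}]=e^{\Gamma(\zeta)}F_z(\zeta),$$
where $\Gamma(\zeta)=-\frac d2\log(1+\zeta)-\frac{s\zeta}{2(1+\zeta)}$ and
$$F_z(\zeta)=(1+\zeta)^{m/2}\,e^{\frac{\zeta\|z\|^2}{2(1+\zeta)}}\ \mathbb E\big[\eta(G)e^{-\zeta\|z-G\|^2/2}\big]. \tag{8}$$
Equation (3) says that $-D/2=\Gamma'(T)$. For $|\tau|\le1/4$, put
$$\varphi_\tau(\omega)=\exp\Big(\Gamma\big(\tau+\tfrac{\mathrm i\omega}{\sqrt d}\big)-\Gamma(\tau)-\tfrac{\mathrm i\omega}{\sqrt d}\Gamma'(\tau)\Big)=\exp\Big(-\frac{\omega^2}d\int_0^1(1-u)\,\Gamma''\big(\tau+\tfrac{\mathrm iu\omega}{\sqrt d}\big)du\Big).$$

The first form gives $|\varphi_\tau(\omega)|\le(1+\omega^2/(2d))^{-d/4}$. This bound decreases in $d$, and has any prescribed number of moments once $d$ is large. We also have $\Gamma''(\tau)\asymp d$, and $|\Gamma^{(i)}(\zeta)|\le C_id$ for $i\ge2$ and $|\operatorname{Re}\zeta|\le1/4$. The second form and dominated convergence therefore give, uniformly,
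$$\int\varphi_\tau=\sqrt{2\pi d/\Gamma''(\tau)}+o(1)\asymp1,\qquad |\partial_\tau^i\varphi_\tau|\le C_i(1+\omega^{2i})|\varphi_\tau|.$$
So $w_\tau=\varphi_\tau/\int\varphi_\tau$ satisfies, for fixed $a,i$ and large $d$,
$$\int w_\tau=1,\qquad\int(1+|\omega|)^a\,|\partial_\tau^iw_\tau(\omega)|\,d\omega\le C_{a,i}. \tag{9}$$

Invert both Laplace transforms along $\operatorname{Re}\zeta=\tau$, evaluate at $-D/2=\Gamma'(\tau)$, and divide. This yields
$$\lambda_z(\tau)=\int w_\tau(\omega)\,F_z\big(\tau+\mathrm i\omega/\sqrt d\big)\,d\omega.$$
Define $\beta_j(\tau)=\int w_\tau(\omega)(\tau+\mathrm i\omega/\sqrt d)^jd\omega$, which is real by conjugate symmetry. The binomial theorem and (9) give the bound on $\beta_j-\tau^j$.

By (8), $F_z$ and $\nabla_zF_z$ are bounded by $Ce^{C\|z\|^2}(1+|\zeta|)^{m/2+1}$ on $|\operatorname{Re}\zeta|\le1/2$. Cauchy's estimates extend this to their $\zeta$-derivatives on $|\operatorname{Re}\zeta|\le1/4$. By Taylor's theorem, the $i$-th derivative of $F_z(\zeta)-\sum_{j\le\ell}M_j(z)\zeta^j$, and its $z$-gradient, are at most
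$$Ce^{C\|z\|^2}|\zeta|^{\ell+1-i}(1+|\zeta|)^{m/2+1}.$$
Since $|\tau+\mathrm i\omega/\sqrt d|\le\langle\tau\rangle(1+|\omega|)$ and $\langle\tau\rangle\le1$, Leibniz's rule and (9) give the bound on $E_z$. ∎

### B.2 The window of retrieved similarities

Let $q$ be the density of $T$, and let $I(\tau)=\tau\Gamma'(\tau)-\Gamma(\tau)$. The inversion above gives $q(\tau)=\Gamma''(\tau)e^{-I(\tau)}\int\varphi_\tau/(2\pi\sqrt d)$. Hence, for $|\tau|\le1/4$,
$$q(\tau)\asymp\sqrt d\,e^{-I(\tau)},\qquad I'(\tau)/\tau\asymp d,\qquad I(\tau)\asymp d\tau^2. \tag{10}$$
By Chernoff's inequality, the tail beyond $\tau$ has mass at most $e^{-I(\tau)}$. Since $\log n=o(d)$, the similarities of the corpus satisfy $\max_{\nu\le n}|T_\nu|\to0$ in probability.

Let $p_0$ be a small constant, chosen below. For $p\le p_0$ with $p\asymp k/n$, define $t$ by $\mathbb P(T>t)=p$, and put $h=1/(dt)$. By (10), $t\ge d^{-1/2}$ if $p_0$ is small, so $h\le t$. Chernoff's inequality gives $dt^2\le C\log(1/p)$, so $t\to0$.

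Next, $I(t+hu)-I(t)$ is at most $C$ for $u\in[0,1]$, and at least $cu$ for $u\ge0$ with $t+hu\le1/4$. The mass beyond $1/4$ is at most $e^{-I(t)-cd}$. Integrating (10) gives $p\asymp e^{-I(t)}/(t\sqrt d)$, and so $dt^2\asymp\log(1/p)$ with absolute constants. Therefore
$$t\asymp\rho,\qquad t/h\asymp\Lambda,\qquad cp\,\mathbb 1\{u\le1\}\le h\,q(t+hu)\le Cp\,e^{-cu}, \tag{11}$$
for $u\ge0$ with $t+hu\le1/4$.

Fix a smooth probability density $\psi$ compactly supported in $(0,1)$. For $0\le i\le\ell$, define the averaged derivatives
$$\mathcal A_ig=t^i\int\psi(u)\,g^{(i)}(t+hu)\,du=\mathbb E[g(T)\chi_i(T)],\qquad \chi_i(\tau)=\frac{(-t/h)^i\,\psi^{(i)}\big(\frac{\tau-t}h\big)}{h\,q(\tau)}. \tag{12}$$
The second equality is integration by parts. With $v_{ij}=t^{-j}\mathcal A_i\beta_j$, Lem. 3.1 gives
$$\mathcal A_i(\lambda_z-M_0)=\sum_{j=1}^\ell t^jv_{ij}M_j(z)+\mathcal A_iE_z,\qquad |\mathcal A_iE_z|+\|\nabla_z\mathcal A_iE_z\|\le Ce^{C\|z\|^2}t^{\ell+1}. \tag{13}$$

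It also gives $v_{ij}=j(j-1)\cdots(j-i+1)+O(1/(t\sqrt d))$. A matrix of these falling factorials, with rows $i=0,1,\dots$ and distinct columns $j$, reduces to a Vandermonde matrix by row operations. We can therefore choose $p_0$, depending only on $\ell$, so that:

**(V)** For every nonempty $H\subseteq\{1,\dots,\ell\}$, the matrix $(v_{ij})_{0\le i<|H|,\,j\in H}$ has a uniformly bounded inverse.

Finally, (11) gives $\mathbb E\chi_i(T)^2\le C\Lambda^{2i}/p$. Thus
$$\widehat A_i=\frac1n\sum_{\nu=1}^ny_\nu\chi_i(T_\nu)\quad\text{has mean }\mathcal A_i\lambda_z\text{ and variance at most }C\Lambda^{2i}/k. \tag{14}$$
Only examples with $T_\nu>t$ contribute to this sum. If $p\le k/(2n)$, all of them are retrieved, except with probability at most $e^{-k/6}$. Off this event, a reader obtains $\widehat A_i$ by summing over $\mathcal R^x$.

### B.3 Proof of Theorem 3.2(a)

Let $r=r_{\ell-1}$ and $p=\min\{k/(2n),p_0\}$. Note that $k\to\infty$. Fix a radius $b$, and let the reader compute a measurable minimizer
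$$\hat z\in\operatorname*{arg\,min}_{\|z'\|\le b}\ \max_{i\le r}|\widehat A_i-\mathcal A_i\lambda_{z'}|.$$
We have $\Lambda^r/\sqrt k=\rho^\ell\sqrt{k_\ell/k}$. So for $\|z\|\le b$, (14) gives $\mathcal A_i(\lambda_{\hat z}-\lambda_z)=o_P(t^\ell)$ for all $i\le r$.

**Claim.** *Let $z$ be regular, let $\|z_d\|\le b$, and let $s$ vary arbitrarily in $[d/2,2d]$. If $\mathcal A_i(\lambda_{z_d}-\lambda_z)=o(t^\ell)$ for all $i\le r$, then $M(z_d)\to M(z)$.*

Suppose not. Along a subsequence, $z_d\to z'$ with $M(z')\ne M(z)$. Let $j_0$ be the first index at which they differ. Put $e_j=t^j(M_j(z_d)-M_j(z))$ and $\bar e=\max_{j\le\ell}|e_j|$, so that $\bar e\ge ct^{j_0}$. Two kinds of index are negligible.

- For $j>j_0$, we have $|e_j|\le Ct^{j_0+1}\le Ct\bar e$.
- For $j<j_0$ with $j\notin J$, relation (6) eventually holds at $z_d$. Hence $|e_j|\le C\sum_{a\in J,a<j}t^{j-a}|e_a|\le Ct\bar e$.

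The remaining indices form the set $H=\{a\in J:a<j_0\}\cup\{j_0\}$, which has at most $r+1$ elements. For large $d$, the maximum $\bar e$ is attained in $H$. By (V),
$$\max_{i\le r}\Big|\sum_{j=1}^\ell v_{ij}e_j\Big|\ge(c-Ct)\bar e\ge c't^\ell.$$
This contradicts (13) and the hypothesis, and proves the claim.

It follows that $M(\hat z)\to M(z)$ in probability, uniformly in $s$, for almost every $z$ in the ball. Choose a continuous $g:\mathbb R^\ell\to[-1,1]$ with $\frac12\mathbb E[1-Yg(M(Z))]\le R_\ell+\epsilon$. The reader outputs a random sign with mean $g(M(\hat z))$. By dominated convergence, its risk is at most $R_\ell+\epsilon+\mathbb P(\|Z\|>b)+o(1)$. Let $\epsilon\to0$ and $b\to\infty$. ∎

### B.4 Proof of Theorem 3.2(b) and (c)

We shift the index by one. Thus $\ell\ge0$, and we compare $k$ with $k_{\ell+1}=\rho^{-2\ell-2}\Lambda^{2r}$, where now $r=r_\ell$. Fix $\epsilon>0$, and restrict $\mu_\pm$ to a ball $\{\|z\|\le b\}$ so large that $\operatorname{ov}(M)$ drops by at most $\epsilon$. Constants may now depend on $\epsilon$.

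**Reduction to pairs.** Let $P_z$ be the law of the reader's input, given $z$ and $s$. Given $Z=z$, the variable $s$ has law $\|z\|^2+\chi^2_{d-m}$. Uniformly on the ball, this is within $o(1)$ of $\chi^2_{d-m}$ in total variation. So it suffices to bound from below, uniformly in $s\in[d/2,2d]$, the excess risk
$$\int P_z(f=-1)\,d\mu_+(z)+\int P_{z'}(f=1)\,d\mu_-(z')\ \ge\ \int\big(1-\mathrm{TV}(P_z,P_{z'})\big)\,d\Pi(z,z'). \tag{15}$$
Here $\Pi$ is any measure whose marginals are at most $\mu_+$ and $\mu_-$. It may depend on $d$ and $s$.

The retrieved similarities have the same law under $P_z$ and $P_{z'}$. Given them, the labels are independent, with means $\lambda_z(T_\nu)$ or $\lambda_{z'}(T_\nu)$. These means are uniformly $M_0+o_P(1)$, and $|M_0|<1$. With probability tending to one, the conditional Kullback–Leibler divergence is therefore at most $C\Sigma$, where
$$\Sigma=\sum_{\nu\text{ retrieved}}\delta(T_\nu)^2,\qquad\delta=\lambda_z-\lambda_{z'}.$$

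The Bretagnolle–Huber inequality states that $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$. So $\mathrm{TV}(P_z,P_{z'})$ tends to zero if $\Sigma=o_P(1)$, and stays bounded away from one if $\Sigma=O_P(1)$. By (7) and (15), both parts follow if we construct $\Pi$ with mass at least $R_\ell-R^*-2\epsilon-o(1)$ such that, uniformly over its pairs,
$$\Sigma=O_P(k/k_{\ell+1})+o_P(1). \tag{16}$$

**Matching the moments.** First take an $M$-matching. For its pairs, Lem. 3.1 gives $|\delta(\tau)|\le C\langle\tau\rangle^{\ell+1}$. With probability tending to one,
$$\Sigma\le Ck\rho^{2\ell+2}+C\sum_{\nu\le n}|T_\nu|^{2\ell+2}\,\mathbb 1\{C_0\rho<|T_\nu|\le1/4\}.$$
By (10), the last sum has mean at most $Cnd^{-\ell-1}e^{-cC_0^2\Lambda}$. For a large constant $C_0$, this is at most $Ckd^{-\ell-1}$. Hence $\Sigma=O_P(k\rho^{2\ell+2})$.

This proves (16) if $r=0$, if $k$ is bounded, or if $\Lambda$ is bounded. Passing to subsequences, we may therefore assume that $r\ge1$, $k\to\infty$ and $2k/n\le p_0$. We use the window of Appendix B.2 with $p=2k/n$. With probability tending to one, every retrieved similarity then exceeds $t$.

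**Localization.** The measure $M_\#\mu_+\wedge M_\#\mu_-$ is carried by a countable union of boxes from Lem. A.1. Choose finitely many disjoint compact sets $K$, each inside a box, which carry all but $\epsilon$ of it. The compact sets $C_K=\{\|z\|\le b:M(z)\in K\}$ are disjoint, so we can treat them separately and add the resulting matchings.

Fix one $K$. Choose a bounded open set $U\supset C_K$ such that $M(\overline U)$ lies inside the box. On $U$ we have $M_j=\phi_j(M_J)$ for all $j\le\ell$. In particular, $M$ and $M_J$ have the same overlap for the restrictions of $\mu_\pm$ to $C_K$.

**Perturbing the moments.** We construct $N:U\to\mathbb R^J$ such that
$$\mathcal A_i(\lambda_z-M_0)=\sum_{j=1}^\ell t^jv_{ij}\,\phi_j(N(z)),\qquad 0\le i<r. \tag{17}$$
Write $N_a=M_a(z)+t^{\ell+1-a}\xi_a$ for $a\in J$. Subtract (13) and divide by $t^{\ell+1}$. Then (17) becomes
$$\sum_{a\in J}v_{ia}\xi_a+\sum_{j\notin J}v_{ij}\sum_{a\in J,\,a<j}t^{j-a}\xi_a\int_0^1\partial_a\phi_j\big(M_J+u(N-M_J)\big)du=t^{-\ell-1}\mathcal A_iE_z .$$

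By (V), the first term is a linear map of $\xi$ with bounded inverse. By (13), the right side is bounded in $C^1(U)$. For bounded $\xi$ and large $d$, the second term is well defined. It is $O(t)$ in $C^1$ as a function of $(\xi,z)$, because $j>a$ in every summand.

The contraction principle and the implicit function theorem now give a solution $\xi(z)$ that is bounded in $C^1(U)$. Consequently,
$$\|N-M_J\|_{C^1(U)}\le Ct,\qquad|\phi_j(N(z))-M_j(z)|\le Ct^{\ell+1-j}\quad(1\le j\le\ell).$$
By Lem. A.2, the overlap of $N$ on $C_K$ tends to that of $M_J$, uniformly in $s$. Let $\Pi$ be the sum of the $N$-matchings over all $K$. It has the required mass.

**Bounding the label signal.** Let $N(z)=N(z')$. By (17), $\mathcal A_i\delta=0$ for $i<r$. Hence each of $\delta,\delta',\dots,\delta^{(r-1)}$ has a zero in $[t,t+h]$.

We also have $|M_j(z)-M_j(z')|\le Ct^{\ell+1-j}$. Let $\tau=t+hu\le1/4$ with $u\ge0$, so that $t\le\langle\tau\rangle\le t(2+u)$. Lem. 3.1 gives $|\beta_j^{(r)}(\tau)|\le C\langle\tau\rangle^{j-r}$, and therefore
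$$|\delta^{(r)}(\tau)|\le Ct^{\ell+1-r}(1+u)^{\ell+1}.$$
Integrating $r$ times, starting from the zeros, gives
$$|\delta(\tau)|\le Ct^{\ell+1}(h/t)^r(1+u)^{\ell+1+r}.$$
By (11),
$$\mathbb E\sum_{\nu\le n}\delta(T_\nu)^2\,\mathbb 1\{t<T_\nu\le1/4\}\le Cnp\,\rho^{2\ell+2}\Lambda^{-2r}\le Ck/k_{\ell+1}.$$
Markov's inequality gives (16). ∎

### B.5 Proof of Corollary 3.3

Since $\eta$ takes both signs, $R_0>R^*$, and so $L\ge1$.

By Hilbert's basis theorem, the ideal generated by all the polynomials $M_j(z)-M_j(z')$ is generated by those with $j\le\ell$, for some $\ell$. By analyticity in $\tau$, the function $z\mapsto F_z(\tau)$ is then constant on the fibers of $M_{\le\ell}$ for every $\tau>0$. It is a Borel function of $M_{\le\ell}$, because its closed sublevel sets are unions of fibers and have $\sigma$-compact images.

Completing the square in (1) gives
$$F_z(\tau)=\mathbb E\,\eta\big(\theta z+\sqrt{1-\theta}\,G\big),\qquad\theta=\tau/(1+\tau).$$
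As $\tau\to\infty$, this tends to $\eta(z)$ at every Lebesgue point. So $\eta$ is almost everywhere a measurable function of $M_{\le\ell}$, and $L\le\ell$.

Thm. 3.2(a) gives sufficiency. If $k/k_L\not\to\infty$, then Thm. 3.2(c) applies along a subsequence. ∎

### B.6 Proof of Proposition 3.4

Expand $F_z=\sum_jQ_j(z)\theta^j$. Since $\theta=\tau+O(\tau^2)$, the vectors $Q_{\le\ell}$ and $M_{\le\ell}$ differ by a fixed invertible linear map. We may therefore work with $Q$.

Write $\Phi(v)=\mathbb E\eta(v+G)=\sum_i\Phi_i(v)$, with $\Phi_i$ homogeneous of degree $i$. Up to factorials, the coefficients of $\Phi_i$ are the Hermite coefficients of $\eta$ of order $i$. Let $\Delta$ be the Laplacian. For polynomial $\eta$ we have $\Phi=e^{\Delta/2}\eta$, and so $F_z=(e^{-\theta\Delta/2}\Phi)(\theta z)$. Hence
$$Q_j=\sum_{a=0}^j\frac{(-1/2)^a}{a!}\,\Delta^a\Phi_{j+a}. \tag{18}$$
For fixed $z$, both sides are continuous in $\eta\in L^2(\gamma)$, so (18) holds for every link. Its $a$-th term is homogeneous of degree $j-a$.

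**Parities.** Each $Q_j$ is odd in every coordinate and has degree at most $j$. So $Q_j=0$ for $j<m$, and $Q_m=(2/\pi)^{m/2}z_1\cdots z_m$, which determines the label.

**Single-index tasks.** The nonconstant terms of $Q_j$ come from $\Phi_j,\dots,\Phi_{2j-1}$. So the first nonconstant $Q_j$ has $j=\lfloor\alpha/2\rfloor+1$. It is an affine function of $z$ if $\alpha$ is odd, and an affine function of $z^2$ if $\eta$ is even. In either case it determines $\eta(z)$.

**Generic tasks.** Let $c=c(\eta)$ collect the coefficients of $\Phi_1,\dots,\Phi_{2m+2}$. Then $Q_{\le m+1}$ is linear in $c$. We first show that there is an open dense set $\mathcal G$ of vectors $c$ with the following two properties.

1. The forms $\Phi_1,\dots,\Phi_m$ have no common zero in $\mathbb C^m\setminus\{0\}$.
2. Almost every $z\in\mathbb R^m$ is the only real point in its fiber of $Q_{\le m+1}$.

Property 1 is the nonvanishing of a resultant, and it holds for $\Phi_j=z_j^j$.

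For property 2, fix $z\ne0$. If $z'\ne\pm z$, then in each degree some form separates $z$ from $z'$. Since (18) is triangular, the map $c\mapsto Q_{\le m+1}(z)-Q_{\le m+1}(z')$ is onto $\mathbb R^{m+1}$. The pairs $(c,z')$ with $z'\ne\pm z$ at which it vanishes thus form a manifold of dimension $\dim c-1$, whose projection to $c$ is null. The point $-z$ is separated from $z$ whenever $\Phi_1(z)\ne0$.

By Fubini's theorem, property 2 holds for almost every $c$. It fails exactly when a semialgebraic set of points $z$ has nonempty interior. By the Tarski–Seidenberg theorem, the exceptional $c$ form a semialgebraic null set, which is nowhere dense. This gives $\mathcal G$.

Let $c(\eta)\in\mathcal G$. Property 2 gives $L\le m+1$. By property 1 and Bézout's theorem, every complex fiber of $Q_{\le m}$ has $m!$ points, counted with multiplicity. In particular, $r_m=m$.

The critical values of this map lie in a proper algebraic subset. So the fiber through almost every real point consists of $m!$ simple points. The nonreal ones come in conjugate pairs and $m!$ is even, so there is a second real point. Thus there are arbitrarily small disjoint open sets $U_+,U_-\subset\mathbb R^m$, around two fixed points, that $Q_{\le m}$ maps diffeomorphically onto the same set.

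It remains to show that the links with $c(\eta)\in\mathcal G$ and $\operatorname{ov}(Q_{\le m})>0$ form an open dense set. By (7), these links have $L=m+1$. Openness follows from Lem. A.2 and the continuity of $\mu_\pm$ in $\eta$.

For density, note that Hermite polynomials are linearly independent on every ball. Hence any small change of $c$ can be produced by a uniformly small change of $\eta$ on a given ball. In particular, the links with $\|\eta\|_\infty<1$ and $c(\eta)\in\mathcal G$ are dense. Given such a link, reset it to $\pm1$ on very small sets $U_\pm$, and restore $c$ by a correction on a fixed ball away from them. The new link is arbitrarily close to the old one. It has the same $Q_{\le m}$, and its overlap is positive. ∎

## C Proofs for Section 4

**The features.** Use the window with $p=\min\{k/(2n),p_0\}$, and let $V=(v_{ij})_{0\le i<\ell,\,1\le j\le\ell}$. With $\bar y$ the mean training label, set
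$$\widehat M_j(x)=t^{-j}\sum_{i<\ell}(V^{-1})_{ji}\big(\widehat A_i-\bar y\,\mathbb 1\{i=0\}\big).$$
Here the sum defining $\widehat A_i$ runs over $\mathcal R^x$, and it is normalized by $n-1$ for a training input. Put $\widehat M(x)=0$ if $s\notin[d/2,2d]$. The quantities $t$, $V$ and $\chi_i$ do not depend on $\eta$, $m$ or $W$.

**Proof of Theorem 4.1.** We use (13), (14), (V) and $\mathbb E|\bar y-M_0|\le Cn^{-1/2}$. The last bound also holds conditionally on one training example. Given $x$, and off the two exceptional events, the expected feature error is at most
$$Ce^{C\|z\|^2}\big(t+t^{-\ell}\Lambda^{\ell-1}k^{-1/2}\big)\le Ce^{C\|z\|^2}\kappa .$$
The exceptional events have probability $O(1/d+e^{-k/6})=O(\kappa)$. Now use $\min\{1,u\}\le u^c$, with $c>0$ so small that $\mathbb Ee^{cC\|Z\|^2}<\infty$. For both test and training inputs, we obtain
$$\mathbb E\min\{1,\|\widehat M(X)-M(Z)\|\}\le C\kappa^c. \tag{19}$$

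Every $g$ with $\|g\|_{\mathcal H}\le B$ is bounded by $B$ and is $B$-Lipschitz. Replacing $\widehat M(x_\nu)$ by $M(z_\nu)$ therefore changes the objective (5), uniformly in $g$, by at most $CB^2\kappa^c$ in expectation. This step needs no independence between retrieved sets.

The pairs $(M(z_\nu),y_\nu)$ are i.i.d. A ball of radius $B$ in $\mathcal H$ has Rademacher complexity at most $B/\sqrt n$ (Bartlett and Mendelson, 2002). So the expected uniform deviation of the new objective from $\mathcal E(g)=\mathbb E(g(M(Z))-Y)^2$ is at most $CB^2/\sqrt n\le CB^2\kappa$. As $B=\log(1/\kappa)$,
$$\mathbb E\,\mathcal E(\hat g)\le\inf_{\|g\|_{\mathcal H}\le B}\mathcal E(g)+o(1).$$

The space $\mathcal H$ is dense in $L^2$ of every probability measure on $\mathbb R^\ell$ (Steinwart and Christmann, 2008, Thm. 4.63), and $B\to\infty$. Hence $\hat g(M(Z))$ tends in $L^2$ to $\eta_\ell=\mathbb E[Y\mid M(Z)]$. By (19), so does $\hat g(\widehat M(X))$. No step depends on whether the training sample is the corpus or an independent copy.

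Finally, let $\ell\ge L$. Then $\mathbb E[\eta(Z)\operatorname{sign}\eta_\ell]=\mathbb E|\eta_\ell|=\mathbb E|\eta(Z)|$, with the convention $\operatorname{sign}0=0$. So $\eta_\ell$ is nonzero and has the sign of $\eta(Z)$ almost surely on $\{\eta(Z)\ne0\}$. On this event, the learned classifier agrees with the Bayes classifier with probability tending to one. Its risk therefore tends to $R^*$. ∎
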